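# When Differential Privacy Implies Inferential Privacy on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When records are correlated, a differentially private release can reveal much more about a person than its parameter $\varepsilon$ suggests. Ghosh and Kleinberg asked how large this inferential loss can be for a given prior. They found the exact answer for positively affiliated bits and left non-binary data open. We study the question for priors that are Markov on a tree, over any finite alphabet.

There are two main results. The first characterizes the priors under which every $\varepsilon$-differentially private mechanism has loss $O(\varepsilon)$, independently of the population size, assuming that transition probabilities are bounded below. This happens if and only if pairwise correlations are summable and no record can be reconstructed from distant ones. Neither condition implies the other, and degrees may be unbounded. The second result concerns arbitrary transition probabilities. On trees of degree three over a fixed alphabet, it is PSPACE-complete to distinguish a loss of $\varepsilon+o(1)$ from a loss of $n^{1-\gamma}$, where $n$ is the number of records and $\gamma>0$ is arbitrarily small.

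## 1 Introduction

Relatives share genes, and members of a community share habits. A statistic that depends very little on one person's record can therefore say a great deal about her. Differential privacy [8] limits the dependence on her record. To limit what an observer learns, one also needs to know something about the correlations.

**Inferential privacy.** Ghosh and Kleinberg [9] describe the observer's knowledge by a prior $\mu$ on databases. They study the largest change $\nu(\mu,\varepsilon)$ in the log-odds of an individual's record that any $\varepsilon$-differentially private mechanism can cause. This is the guarantee available to a regulator who fixes $\varepsilon$ but does not choose the mechanism. It always lies between $\varepsilon$ and $n\varepsilon$. The central question is which priors give $\nu=O(\varepsilon)$ uniformly in $n$.

For positively affiliated bits, they prove that a noisy sum is the worst mechanism. They deduce that for the Ising model on a $d$-ary family tree, with parent–child correlation $\lambda$, there is a phase transition at $d\lambda=1$. For larger alphabets they give a sufficient condition of Dobrushin type, and ask for an extension of the exact analysis.

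**Family trees with non-binary data.** Larger alphabets allow a second kind of leak. Suppose that each record specifies a line over a finite field, and each child's record is a random point on the parent's line. A single distant descendant says almost nothing about an ancestor. A whole generation, however, forms an error-correcting encoding of the ancestor's record. In Example 3.5 every *local* mechanism, in which individuals randomize their own records, has loss $O(\varepsilon)$. Yet for every $\varepsilon>0$, a trusted curator can distinguish two values of the ancestor's record with advantage above $4/5$. Thus no criterion based only on pairwise correlations under the prior can answer the question.

**Our results.** Theorem 3.3 shows that on trees there are no further kinds of leak. Consider any family of tree priors whose transition probabilities are bounded below. The shapes and degrees of the trees are arbitrary, and each edge may have its own transition matrix.

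- All local mechanisms have loss $O(\varepsilon)$ if and only if the sum of the correlations between any one individual and all the others is bounded.
- All mechanisms have loss $O(\varepsilon)$ if and only if, in addition, the records at distance $r$ from an individual carry vanishing information about her as $r\to\infty$.
- If the first condition holds and the second fails, then a constant advantage is attainable at every $\varepsilon>0$.

For a $d$-ary tree with a single positive transition matrix, the criterion is that $d|\lambda_2|<1$ and the reconstruction problem is unsolvable (Corollary 3.4). It can hold far beyond the uniqueness threshold of the Gibbs measure. The guarantees extend to $(\varepsilon,\delta)$-differential privacy (Lemma 2.1), another question raised in [9].

Theorem 4.1 concerns the numerical value of the loss. For tree priors on bits, the formula of [9] computes it in polynomial time. Over a larger fixed alphabet, we show that it is PSPACE-complete even to tell whether the loss is near the bottom or the top of its range. Hence there is no efficiently computable extension of that formula to non-binary trees unless P = PSPACE.

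**Techniques.** For the characterization, we assume inductively that the descendants of an individual are protected. The posterior is then a top-down process in which an adversary slightly biases each step, as in a Santha–Vazirani source [18]. We show that such an adversary has very little effect on the Bayes estimate of the individual from a distant generation. Non-reconstruction keeps belief propagation near its linearization, an idea also used by Janson and Mossel [12]. Summable correlations make that linearization contract.

For hardness, we relate the loss to Hall's condition in an exponentially large weighted graph. We then embed the interactive proof for PSPACE [19, 21] in this graph. The reduction uses the fact that the prover has only one good message in each round, a property called unambiguity in [17].

**Related work.** The closest work is [9]. Inferential privacy is an instance of the Pufferfish framework [13]. Song, Wang and Chaudhuri [22] calibrate noise using either an $\infty$-Wasserstein distance or the worst-case influence of the records outside a small set. Bai et al. [1] use influence curves to convert differential privacy into Pufferfish privacy.

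Bounds based on worst-case boundary values cannot tend to zero beyond the uniqueness threshold. The related theory of coupling independence [6, 20] also makes assumptions under every conditioning. Our two conditions concern the prior itself, and they are necessary as well as sufficient.

Pemantle and Steif [16] found the threshold $d\lambda=1$ for Potts models under weakened boundary conditions. Hopkins and Li [11] study adversarial corruption of the leaves of an Ising tree. Mossel [14] and Mossel and Peres [15] showed that reconstruction can succeed when pairwise correlations are negligible; Example 3.5 adapts their polynomial construction.

Optimal transport is known to be #P-hard for product distributions [23]. The $\infty$-Wasserstein distance between probabilistic circuits is coNP-hard to compute [7], and causal variants of transport can be PSPACE-complete [5]. We know of no earlier hardness result for the worst-case inferential loss of differential privacy.

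## 2 Defining the Worst-Case Guarantee

A database is a vector $x\in X^n$, where $q=|X|\ge2$ and $n\ge 2$. Write $\operatorname{osc}h=\max h-\min h$, and write TV for total variation distance. A function is *$\varepsilon$-Lipschitz* if changing one record changes it by at most $\varepsilon$.

A mechanism $\mathcal M$ is $\varepsilon$-differentially private if $\ln\Pr(\mathcal M(x)\in S)$ is $\varepsilon$-Lipschitz for every event $S$ that is not always null. Conversely, every $\varepsilon$-Lipschitz $f$ arises in this way up to an additive constant: release $f(x)$ plus standard Laplace noise and take $S=[\max f,\infty)$. By Bayes' law, the worst inferential loss of individual $a$ is therefore

$$
\nu_a(\mu,\varepsilon)=\sup_{f\ \varepsilon\text{-Lipschitz}}\ \operatorname{osc}_s\ \ln \mathbb E_\mu[e^{f}\mid x_a=s], \tag{1}
$$

where $s$ ranges over values of positive probability. Put $\nu=\max_a\nu_a$.

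We use two related quantities.

- The *local loss* $\nu^{\rm loc}$ restricts (1) to functions $f=\sum_u f_u(x_u)$. It is the worst loss when individuals independently release $\varepsilon$-differentially private versions of their own records.
- The *advantage* $\operatorname{adv}(\mu,\varepsilon)$ is the supremum of $\Pr(\mathcal M(x)\in S\mid x_a=s)-\Pr(\mathcal M(x)\in S\mid x_a=s')$ over $a,s,s',S$ and $\varepsilon$-differentially private $\mathcal M$. It satisfies $\operatorname{adv}\le1-e^{-\nu}\le\nu$.

For a family $\mathscr D$ of priors, any such quantity with argument $\mathscr D$ denotes its supremum over the family.

We repeatedly use the following fact. If $f$ is $\varepsilon$-Lipschitz and $e^f$ is averaged over some records under a fixed distribution, then the logarithm of the average is $\varepsilon$-Lipschitz in the remaining records.

The quantity (1) also controls approximate differential privacy.

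**Lemma 2.1.** *Let $\mu$ be any prior, let $\varepsilon>0$, and let $\nu=\nu_a(\mu,\varepsilon)$. If $\mathcal M$ is $(\varepsilon,\delta)$-differentially private, then*

$$
\Pr(\mathcal M(x)\in S\mid x_a=s)\le e^{\nu}\Pr(\mathcal M(x)\in S\mid x_a=s')+\delta\,\frac{e^\nu-1}{e^\varepsilon-1}.
$$

*Proof.* Let $p(x)=\Pr(\mathcal M(x)\in S)$ and $c=\delta/(e^\varepsilon-1)$. The defining inequality $p(x)\le e^\varepsilon p(x')+\delta$ says that $p(x)+c\le e^\varepsilon(p(x')+c)$. Apply (1) to $\ln(p+c)$. ∎

## 3 Soft Tree Distributions

A *tree prior* is a distribution that is Markov with respect to a finite tree on the individuals. For any $u,v$, let $M_{uv}(s,t)=\Pr(x_v=t\mid x_u=s)$.

The prior is *$b$-soft* if all entries of $M_{uv}$ and $M_{vu}$ are at least $b>0$ for every edge $uv$. In that case $q\le1/b$. All marginal probabilities, and all entries of $M_{uv}$ for $u\ne v$, are then at least $b$ as well.

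**Definition 3.1.** For a stochastic matrix $M$, let $\theta(M)$ be the largest total variation distance between two of its rows. Put $\theta(u,v)=\theta(M_{uv})$. The *susceptibility* is

$$
\chi(\mu)=\max_u\sum_v\theta(u,v).
$$

Let $S_r(u)$ be the set of vertices at distance $r$ from $u$. The *reconstruction coefficient* $\alpha_r(\mu)$ is the maximum, over $u,s,s'$, of the total variation distance between the laws of $x_{S_r(u)}$ given $x_u=s$ and given $x_u=s'$.

The coefficient $\theta$ is submultiplicative. By the Markov property, the distance in the definition of $\alpha_r$ is non-increasing in $r$ for each $u,s,s'$.

We first show that reconstruction gives an attack at every privacy level. This part does not need a tree.

**Lemma 3.2.** *Let $\mu$ satisfy the global Markov property on a graph whose balls of radius $r\ge1$ have at most $V_r$ vertices. Then*

$$
\frac{\alpha_r(\mu)}{1+2/(\varepsilon r)}\ \le\ \operatorname{adv}(\mu,\varepsilon)\ \le\ \alpha_r(\mu)+2\varepsilon V_r .
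$$

*In particular, a family of bounded degree satisfies $\lim_{\varepsilon\to0}\operatorname{adv}(\mathscr D,\varepsilon)=\lim_{r\to\infty}\alpha_r(\mathscr D)$.*

*Proof.* Choose $a,s,s'$ attaining $\alpha_r$. For each $j\le r$, choose an optimal test $\phi_j(x_{S_j(a)})\in\{0,1\}$ of $s$ against $s'$. The spheres are disjoint, so $\phi=\sum_{j=1}^r\phi_j$ is $1$-Lipschitz. Moreover,

$$
\mathbb E[\phi\mid x_a=s]-\mathbb E[\phi\mid x_a=s']\ge r\alpha_r. \tag{2}
$$

Output $1$ with probability $(\phi+1/\varepsilon)/(r+2/\varepsilon)$, and otherwise output $0$. Both probabilities have $\varepsilon$-Lipschitz logarithms, so (2) gives the lower bound.

For the upper bound, $p(x)=\Pr(\mathcal M(x)\in S)$ is itself $\varepsilon$-Lipschitz. Replacing the records at distance less than $r$ from $a$ by fixed values changes $p$ by at most $\varepsilon V_r$. The conditional laws of the remaining records are within $\alpha_r$ of each other, by the Markov property. ∎

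**Theorem 3.3.** *Let $\mathscr D$ be a family of $b$-soft tree priors.*

*(a) There is a $K$ with $\nu^{\rm loc}(\mathscr D,\varepsilon)\le K\varepsilon$ for all $\varepsilon>0$ if and only if $\chi(\mathscr D)<\infty$.*

*(b) There is a $K$ with $\nu(\mathscr D,\varepsilon)\le K\varepsilon$ for all $\varepsilon>0$ if and only if $\chi(\mathscr D)<\infty$ and $\alpha_r(\mathscr D)\to0$.*

*(c) For every $C$ there is $\alpha_*=\alpha_*(b,C)>0$ such that the following holds whenever $\chi(\mathscr D)\le C$. If $\alpha_r(\mathscr D)\le\alpha_*$ for some $r\ge1$, then $\nu(\mathscr D,\varepsilon)\le K(b,C,r)\,\varepsilon$ for all $\varepsilon>0$. Otherwise, $\operatorname{adv}(\mathscr D,\varepsilon)\ge\alpha_*$ for all $\varepsilon>0$.*

*Proof.* Sufficiency in (a) and the upper bound in (c) are proved in Appendix A. The latter gives sufficiency in (b). The last assertion of (c) follows from Lemma 3.2 by letting $r\to\infty$.

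For necessity, fix $\mu$ and a $1$-Lipschitz function $\phi$. Substitute $f=\varepsilon\phi$ in (1) and let $\varepsilon\to0$. A bound of $K\varepsilon$ gives

$$
\mathbb E[\phi\mid x_a=s]-\mathbb E[\phi\mid x_a=s']\le K .
$$

Take $\phi=\sum_v\mathbf 1[x_v\in A_v]$ with each $A_v$ optimal. This function is allowed in the local case too, and it gives $\sum_v\mathrm{TV}(M_{av}(s,\cdot),M_{av}(s',\cdot))\le K$. Summing over $s,s'$ shows that $\chi\le q^2K\le K/b^2$. In case (b) we may also take the function in (2), which gives $\alpha_r\le K/r$. ∎

We now specialize to homogeneous family trees. Fix $d\ge2$ and a strictly positive stochastic matrix $M$. Let $\mathscr D(M,d)$ consist of the complete $d$-ary trees of all depths, where the root has the stationary distribution and each child is drawn from its parent using $M$.

Let $\lambda$ be the largest modulus of an eigenvalue of $M$ other than $1$. Reconstruction is *unsolvable* if the total variation distance between the laws of generation $h$, given any two root values, tends to zero as $h\to\infty$.

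**Corollary 3.4.** *The family $\mathscr D(M,d)$ satisfies $\nu\le K\varepsilon$ for some $K$ and all $\varepsilon>0$ if and only if $d\lambda<1$ and reconstruction is unsolvable. If $d\lambda>1$ or reconstruction is solvable, then $\inf_{\varepsilon>0}\nu(\mathscr D(M,d),\varepsilon)>0$.*

The proof is in §A.4. The Ising model with $1/d<\lambda<1/\sqrt d$ violates only the eigenvalue condition [3]. The next example violates only the reconstruction condition.

**Example 3.5.** Let $d=4$ and $X=\mathbb F_{256}^2$. With probability $255/256$, a child of $(s_1,s_2)$ is $(i,s_1i+s_2)$ for a uniform $i$. Otherwise the child mutates to a uniform element of $X$. The uniform distribution is stationary.

Without mutations, a grandchild is $(j,(j+s_1)i+s_2)$. Its second coordinate is uniform given any $j\ne-s_1$. Every row of $M^2$ is thus within $1/256$ of uniform. Hence $\lambda^2\le\theta(M^2)\le1/128$, and $d\lambda<1$.

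Estimate each vertex recursively by a line through at least three distinct points among the estimates of its children. This is correct if no child mutates, the four values of $i$ are distinct, and at most one child is estimated wrongly. The worst-case error probabilities satisfy $e_0=0$ and $e_{h+1}\le10/256+6e_h^2$, so $e_h\le1/12$.

It follows that $\alpha_r(\mathscr D)\ge5/6$ for all $r$. This family has $\nu^{\rm loc}=O(\varepsilon)$, but $\operatorname{adv}(\mathscr D,\varepsilon)\ge5/6$ for every $\varepsilon>0$.

**Remark 3.6.** In the Potts model, a child copies its parent with probability $\lambda$ and is otherwise uniform. When $d\lambda<1$ the copying process dies out, so reconstruction is unsolvable. The privacy threshold is therefore $\lambda=1/d$ for every $q$. For $d=2$, uniqueness of the Gibbs measure already fails above $\lambda=2\sqrt{q-1}/(q+2\sqrt{q-1})$ (see [10]). This value tends to zero as $q$ grows.

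## 4 General Tree Distributions

Every tree prior on bits becomes positively affiliated after relabeling the values at some vertices. The formula of [9] then expresses $\nu_a$ through sums that dynamic programming evaluates in polynomial time. Marginals remain easy to compute over larger alphabets, but the inferential loss does not.

**Theorem 4.1.** *There is an absolute constant $q$ with the following property. Fix $0<\gamma<1$ and $\varepsilon>0$ with $e^\varepsilon$ rational. The input is an individual $a$ and a prior $\mu$ on $[q]^n$, specified by rational transition matrices on a tree of maximum degree three. It is PSPACE-complete to distinguish*

$$
\nu_a(\mu,\varepsilon)\le\varepsilon+2^{-n^{1-\gamma}}
\qquad\text{from}\qquad
\nu_a(\mu,\varepsilon)\ge n^{1-\gamma}.
$$

*Proof sketch.* From a quantified Boolean formula we build two weight functions $P,Q$ on words, both computed by automata with a bounded number of states. If the formula is false, the weight of $P$ can be moved to adjacent words without exceeding the capacities $Q$. If it is true, the honest prover's strategy violates Hall's condition by an inverse-polynomial margin.

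We realize many independent samples from $P$, or from $Q$, as a tree prior. The samples come from $Q$, except that when $x_a=1$ they come from $P$ with a small probability. A private mechanism can magnify this probability enough to expose $x_a$ exactly when Hall's condition fails. Appendix B gives the full proof. ∎

**Remark 4.2.** In [9] the worst-case event has a very simple likelihood function. Suppose that on general trees some worst-case likelihood could always be computed, up to scale, by a polynomial-size circuit. One could then guess the circuit, and use a counting oracle to verify the Lipschitz condition and evaluate (1). This would give $\mathrm{PSPACE}=\mathrm{NP}^{\#\mathrm P}$.

## 5 Conclusion

For soft tree priors, two attacks decide whether differential privacy gives a proportional inferential guarantee: a count over individuals and a vote over generations. Several questions remain.

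**Networks with cycles:** Both conditions of Theorem 3.3(b) are necessary for every Markov random field over a fixed alphabet, by the same proof. Our sufficiency proof uses the tree structure. What further condition is needed on general networks?

**Quantitative guarantees:** Our constant $K(b,C,r)$ is large. How does the optimal constant grow as $d\lambda$ approaches $1$, or as reconstruction becomes solvable?

**Robustness of hardness:** The priors in Theorem 4.1 are not soft, and they are tuned to the given $\varepsilon$. Does PSPACE-hardness persist for soft priors, or if $\varepsilon$ may be relaxed by a constant factor?

## A Appendix to §3: Soft Tree Distributions

Let $\mu$ be a $b$-soft tree prior with $\chi(\mu)\le C$. Root the tree at the individual $a$, and let $T_w$ be the subtree of $w$. For a vertex $c$ with parent $c^-$, write

$$
M_c=M_{c^-c},\qquad \tau_c=2\theta(M_c)/b .
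$$

For $u\in T_w$, let $W(w,u)$ be the product of the $\tau_c$ on the path from $w$ to $u$, excluding $w$. Put $L=2C/b\ge4$. Then

$$
\theta(w,u)\le W(w,u),\qquad \sum_{u\ k\text{ levels below }w}W(w,u)\le L^k. \tag{3}
$$

### A.1 Contraction along paths

For positive vectors, let $\rho(m,m')=\operatorname{osc}(\ln m-\ln m')$ be Hilbert's projective distance. It is unchanged when both vectors are multiplied by the same positive diagonal matrix. The probability vectors proportional to $m$ and $m'$ have total variation distance at most $\rho(m,m')$.

For a positive matrix $N$, let

$$
\Delta(N)=\max_{s,s',t,t'}\ln\frac{N(s,t)N(s',t')}{N(s',t)N(s,t')}.
$$

Birkhoff's theorem [2] states that the image under $N$ of the nonzero nonnegative vectors has diameter $\Delta(N)$, and that $N$ contracts $\rho$ by the factor $\tanh(\Delta(N)/4)$. In particular,

$$
\rho(Nm,Nm')\le\Delta(N)\min\{1,\rho(m,m')\}. \tag{4}
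$$

Two entries in one column of $M_c$ differ by at most $\theta(M_c)$ and are at least $b$. Hence $\Delta(M_c)\le\tau_c$.

**Lemma A.1.** *Let $w_0,\ldots,w_\ell$ be a downward path. Let $D_1,\ldots,D_{\ell-1}$ be positive diagonal matrices whose diagonals satisfy $\sum_i\operatorname{osc}\ln D_i\le\sigma$. Then $N=M_{w_1}D_1M_{w_2}\cdots D_{\ell-1}M_{w_\ell}$ satisfies*

$$
\Delta(N)\le B(w_0,w_\ell;\sigma):=15b^{-2}\big(\theta(w_0,w_\ell)+\sigma W(w_0,w_\ell)\big).
$$

*Proof.* Repeated use of (4) gives $\Delta(N)\le W(w_0,w_\ell)$, which settles the case $\sigma>1$.

Suppose $\sigma\le1$, and scale each $D_i$ to have largest entry $1$. All entries of $N$ are then at least $b/e$. Since $\ln y\le y-1$, the quantity $\Delta(N)$ is at most $e^2b^{-2}$ times the largest absolute $2\times2$ minor of $N$.

Write $N^{(2)}$ for the matrix of these minors, and $\|\cdot\|$ for the largest absolute row sum. The map $N\mapsto N^{(2)}$ is multiplicative by the Cauchy–Binet formula. For a stochastic $M$, the minors in rows $s,s'$ are $M(s,t)z(t')-M(s,t')z(t)$, where $z=M(s',\cdot)-M(s,\cdot)$. Thus $\|M^{(2)}\|\le2\theta(M)$.

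Also $\|D_i^{(2)}\|\le1$ and $\|D_i^{(2)}-I\|\le2\operatorname{osc}\ln D_i$. Replacing the $D_i$ by the identity one at a time gives

$$
\|N^{(2)}\|\le2\theta(w_0,w_\ell)+2\sigma\prod_{i=1}^{\ell}2\theta(M_{w_i}).
$$

The lemma follows because $2e^2<15$. ∎

Choose $\ell$ so that $Ce^{-\ell/C}\le b^2/60$, and set

$$
\beta=\frac{b^2}{60\,\ell L^{\ell+1}},\qquad \alpha_*=b\beta .
$$

**Lemma A.2.** *For every $w$, the sum of $B(w,u;\ell L\beta)$ over the vertices $u$ lying $\ell$ levels below $w$ is at most $1/2$.*

*Proof.* Let $s_k$ be the sum of $\theta(w,u)$ over the vertices $k$ levels below $w$, and let $t_k=\sum_{j\ge k}s_j$. Submultiplicativity gives $t_k\le Cs_k$. Therefore $t_{k+1}=t_k-s_k\le(1-1/C)t_k$, and $s_\ell\le Ce^{-\ell/C}\le b^2/60$. By (3), the sum in the lemma is at most $15b^{-2}(b^2/60+\ell L^{\ell+1}\beta)=1/2$. ∎

### A.2 Proof of the upper bound in Theorem 3.3(c)

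Assume $\alpha_r(\mu)\le\alpha_*$. Choose $J\ge1$ with $2rL^r2^{-J}\le b/36$, and put

$$
R=r+J\ell,\qquad \Lambda=18RL^R\varepsilon/b .
$$

Let $\operatorname{loss}(v)$ be the quantity (1) for individual $v$, with $f$ restricted to functions of $x_{T_v}$. We show by induction from the leaves that $\operatorname{loss}(v)\le\Lambda$, provided $\varepsilon\le\varepsilon_0(b,C,r)$. Larger $\varepsilon$ are treated at the end.

Fix $v$, and assume the bound for all its proper descendants. Fix an $\varepsilon$-Lipschitz function $f$ of $x_{T_v}$, and let $\pi\propto e^f\mu$. We must bound $\rho(\pi_v,\mu_v)$, where the subscript denotes the marginal at $v$.

Measure depths from $v$. Let $Y$ be the possibly empty list of records of $T_v$ at depth $R$. For $w$ of depth at most $R$, let $m_w(s)$ be the $\mu$-probability of the part of $Y$ in $T_w$, given $x_w=s$. At depth $R$ this is an indicator vector. At smaller depths it is the positive vector

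$$
m_w=\prod_{c\text{ child of }w}M_cm_c, \tag{5}
$$

with the product taken entrywise.

Choose $A\subseteq X$ such that $\pi_v(A)-\mu_v(A)=\mathrm{TV}(\pi_v,\mu_v)$, and define the Bayes estimate

$$
g(Y)=\mu(x_v\in A\mid Y).
$$

**Step 1: Given $Y$, the mechanism has little effect.** Fix $Y$. Let $w$ have depth $k<R$, and let $\phi$ be an $\varepsilon$-Lipschitz function of the records of $T_w$ at depths less than $R$. We claim that

$$
\operatorname{osc}_s\ln\mathbb E_\mu[e^\phi\mid x_w=s,Y]\le\varepsilon(1+L+\cdots+L^{R-1-k}). \tag{6}
$$

This is clear for $k=R-1$. For smaller $k$, the child subtrees are independent given $x_w=s$ and $Y$, and $x_c$ has law proportional to $M_c(s,\cdot)m_c$.

Change $s$ to $s'$ first in the argument of $\phi$, at a cost of at most $\varepsilon$. Then change it in the law of each child in turn. When child $c$ is changed, let $z(t)$ be the current conditional expectation of $e^\phi$ given $x_c=t$. The cost is at most

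$$
\rho\big(M_c(m_cz),M_cm_c\big)\le\tau_c\min\{1,\operatorname{osc}\ln z\}. \tag{7}
$$

After the other subtrees are averaged out, (6) at depth $k+1$ bounds $\operatorname{osc}\ln z$. Since $\sum_c\tau_c\le L$, the claim follows.

Given $Y$, the records below depth $R$ are independent of those above it, and can be averaged out of $e^f$. So (6) at $v$ gives $|\pi(x_v\in A\mid Y)-g(Y)|\le RL^R\varepsilon$. Consequently,

$$
\pi_v(A)\le\mathbb E_\pi g+b\Lambda/18. \tag{8}
$$

**Step 2: The posterior is a slightly biased top-down process.** List the vertices of depths $1,\ldots,R$ in breadth-first order. Let $F_u$ consist of $x_v$ and the records listed before $u$. Then

$$
\pi(x_u=t\mid F_u)\ \propto\ M_u(x_{u^-},t)\ \mathbb E_\mu[e^f\mid F_u,\ x_u=t].
$$

Under $\mu$, the subtree $T_u$ is independent of the other records given $F_u$. Average those other records out. The inductive hypothesis shows that the logarithm of the last factor has oscillation at most $\Lambda$. Hence

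$$
\mathrm{TV}\big(\pi(x_u\in\cdot\mid F_u),\,M_u(x_{u^-},\cdot)\big)\le\Lambda. \tag{9}
$$

Let $\pi^u$ be the law that draws $F_u$ from $\pi$ and completes the database according to $\mu$. Let $\mu'$ be the law that draws only $x_v$ from $\pi$ and completes according to $\mu$. Telescoping along the list gives

$$
\mathbb E_\pi g-\mathbb E_{\mu'}g\le\Lambda\sum_u\mathbb E_\pi\omega_u,
\qquad
\omega_u:=\operatorname{osc}_t\mathbb E_\mu[g\mid F_u,\ x_u=t]. \tag{10}
$$

We can also couple $\pi^u$ and $\mu'$ vertex by vertex, starting from the same $x_v$. By (9), a vertex whose parent agrees in the two samples disagrees with probability at most $\Lambda$. So each record of $Y$ disagrees with probability at most $R\Lambda$.

**Step 3: Messages from far below are small on average.** Put $h_c=\operatorname{osc}\ln(M_cm_c)$. Let $\bar m_c$ be $m_c$ normalized to sum to $1$. Entries of $M_c\bar m_c$ are at least $b$ and differ by at most $\theta(M_c)\operatorname{osc}\bar m_c$. Thus

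$$
h_c\le\tfrac12\tau_c\operatorname{osc}\bar m_c\le\tau_c .
$$

Suppose $c$ has depth at most $J\ell=R-r$. Let $P_s$ be the law of the part of $Y$ in $T_c$ given $x_c=s$. These laws are within $\alpha_*$ of each other, so

$$
\mathbb E_\mu[\operatorname{osc}\bar m_c\mid x_c=t]
=\sum_y\frac{P_t(y)}{\sum_sP_s(y)}\operatorname{osc}_sP_s(y)
\le\sum_s\|P_s-P_t\|_1\le2q\alpha_*\le2\beta .
$$

Therefore, for every $t$,

$$
\mathbb E_\mu[h_c\mid x_c=t]\le\beta_c\tau_c,
\qquad
\beta_c:=\begin{cases}\beta&\text{if }c\text{ has depth at most }J\ell,\\ 1&\text{otherwise.}\end{cases} \tag{11}
$$

By (4) and (5), changing the record at one depth-$R$ vertex $y\in T_c$ changes $h_c$ by at most $\tau_cW(c,y)$. Under the coupling of Step 2, the two values of $h_c$ therefore satisfy

$$
\mathbb E|h_c-h'_c|\le\tau_cL^RR\Lambda. \tag{12}
$$

**Step 4: The sum in (10) is small.** Let $u$ have depth $k$, with path $v=w_0,\ldots,w_k=u$. By (5),

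$$
m_v=D_0M_{w_1}D_1\cdots M_{w_{k-1}}D_{k-1}\,(M_um_u),
$$

where the diagonal of $D_i$ is the product of $M_cm_c$ over the children $c\neq w_{i+1}$ of $w_i$.

Let $j=\min\{\lfloor(k-1)/\ell\rfloor,J\}$, and cut the first $j\ell$ edges of the path into blocks of length $\ell$. Let $\sigma_i$ be the sum of $h_c$ over the off-path children of the interior vertices of block $i$. Note that $\sigma_i\le\ell L$. Define

$$
\Phi_u=W(w_{j\ell},w_{k-1})\prod_{i=1}^jB\big(w_{(i-1)\ell},w_{i\ell};\sigma_i\big).
$$

The law of $x_v$ given $Y$ is proportional to $\mu_vm_v$. Let $g^u$ be obtained from $g$ by replacing $M_um_u$ with the all-ones vector. Lemma A.1 and (4) give $|g-g^u|\le\Phi_uh_u$.

Neither $g^u$ nor $\Phi_u$ depends on the records in $T_u$, and $h_u$ depends only on those records. Conditional independence and (11) now give

$$
\mathbb E_\pi\omega_u\le2\beta_u\tau_u\,\mathbb E_{\pi^u}\Phi_u. \tag{13}
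$$

We first bound the right side with $\mu'$ in place of $\pi^u$. Given the records on the path, the $\sigma_i$ are independent. Each has mean at most $\ell L\beta$ by (11), and $B$ is affine in $\sigma$. Summing over paths from the bottom up, (3) and Lemma A.2 yield

$$
\sum_{u\text{ of depth }k}\tau_u\,\mathbb E_{\mu'}\Phi_u\le2^{-j}L^{k-j\ell}.
$$

If $k\le J\ell$, then $k-j\ell\le\ell$, and each value of $j$ occurs for $\ell$ values of $k$. For the remaining $r$ depths, $j=J$ and $k-j\ell\le r$. Hence

$$
\sum_u2\beta_u\tau_u\,\mathbb E_{\mu'}\Phi_u\le4\ell L^\ell\beta+2rL^r2^{-J}\le b/18. \tag{14}
$$

It remains to compare $\pi^u$ with $\mu'$. By (3), each factor $B$ is at most $\Gamma:=15b^{-2}(1+\ell L)$ times the weight $W$ of its block. Its slope in $\sigma_i$ obeys the same bound. Under the coupling of Step 2, changing one factor at a time and using (12) gives

$$
\mathbb E|\Phi_u-\Phi_u'|\le W(v,u^-)\,\Gamma^J\sum_{i\le j}\mathbb E|\sigma_i-\sigma_i'|
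\le W(v,u^-)\,\Gamma^JJ\ell L^{R+1}R\Lambda .
$$

Also $\sum_u\tau_uW(v,u^-)\le RL^R$ by (3). So passing from $\mu'$ to $\pi^u$ adds at most $K'\Lambda$ to (14), where $K'$ depends only on $b,C,r$.

Choose $\varepsilon_0$ so that $\Lambda\le1$ and $K'\Lambda\le b/18$ for all $\varepsilon\le\varepsilon_0$. Then (10), (13) and (14) give

$$
\mathbb E_\pi g\le\mathbb E_{\mu'}g+b\Lambda/9. \tag{15}
$$

**Step 5: Closing the induction.** Let $t=\mathrm{TV}(\pi_v,\mu_v)$. We have $\mathbb E_\mu g=\mu_v(A)$ and $\operatorname{osc}_s\mathbb E_\mu[g\mid x_v=s]\le\alpha_R\le1/2$. Hence $\mathbb E_{\mu'}g\le\mu_v(A)+t/2$.

Together with (8) and (15), this gives $t\le t/2+b\Lambda/6$, that is, $t\le b\Lambda/3$. Since every entry of $\mu_v$ is at least $b$,

$$
\rho(\pi_v,\mu_v)\le\ln\frac{1+\Lambda/3}{1-\Lambda/3}\le\Lambda .
$$

This completes the induction, and $\nu_a=\operatorname{loss}(a)\le\Lambda$.

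Finally, apply the argument of Step 1 at $a$ with no conditioning, bounding the minimum in (7) by $1$. This shows that $\nu_a\le\varepsilon+L$ for every $\varepsilon$. For $\varepsilon>\varepsilon_0$ the right side is at most $(1+L/\varepsilon_0)\varepsilon$. ∎

### A.3 Proof of sufficiency in Theorem 3.3(a)

Here we assume only that $\chi\le C$. For $f=\sum_uf_u(x_u)$, define instead

$$
m_w(s)=\mathbb E\Big[\exp\sum_{u\in T_w}f_u(x_u)\ \Big|\ x_w=s\Big],
$$

so that $m_w=e^{f_w}\prod_cM_cm_c$. Put $\Lambda=2\ell L^\ell\varepsilon$, and suppose $\varepsilon$ is small enough that $\varepsilon+L\Lambda\le L\beta$. We prove $\operatorname{osc}\ln m_v\le\Lambda$ for all such $f$, by induction from the leaves.

Take the vertices $u$ lying $\ell$ levels below $v$ one at a time, and delete from $f$ all terms in $T_u$. At every stage, each diagonal matrix along the path from $v$ to $u$ has logarithmic oscillation at most $\varepsilon+L\Lambda$, by induction. Lemma A.1 and (4) show that the deletion moves $m_v$ by at most $B(v,u;\ell L\beta)\Lambda$ in the distance $\rho$. By Lemma A.2 the total movement is at most $\Lambda/2$.

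The remaining function involves only depths less than $\ell$. The recursion $\operatorname{osc}\ln m_w\le\varepsilon+\sum_c\tau_c\operatorname{osc}\ln m_c$ bounds its contribution by $\ell L^\ell\varepsilon=\Lambda/2$. Larger $\varepsilon$ are again covered by $\nu_a\le\varepsilon+L$. ∎

### A.4 Proof of Corollary 3.4

Transitions toward the root are given by the time reversal $M^*$ of $M$. It is positive and has the same eigenvalues as $M$. In particular, the family is $b$-soft for some $b>0$.

We have $\theta(M^j)\ge\lambda^j$, because $M^j$ multiplies the diameter of the range of any complex vector by at most $\theta(M^j)$. So if $d\lambda\ge1$, the root shows that $\chi=\infty$. Conversely, every path goes up and then down, which gives

$$
\chi\le\Big(\sum_{i\ge0}\theta(M^{*i})\Big)\Big(\sum_{j\ge0}d^j\theta(M^j)\Big).
$$

By the spectral radius formula, this is finite when $d\lambda<1$.

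If reconstruction is solvable, then $\alpha_r$ stays bounded away from zero. By Lemma 3.2, so does $\nu$.

Suppose it is unsolvable, and let $a_h\to0$ be the largest distance between the laws of generation $h$ given two root values. Fix a vertex $u$ and an integer $k<r-1$. Follow the path from $u$ upward for $k$ steps, or to the root if that is closer.

At most $(k+1)d$ downward subtrees hang from this path. Given the records on the path, the part of $x_{S_r(u)}$ in those subtrees is within $(k+1)d\,a_{r-k-1}$ of a fixed law. The rest of the sphere, if any, is conditionally independent of that part, and its conditional law depends only on the $k$th ancestor. Thus

$$
\alpha_r\le\theta(M^{*k})+2(k+1)d\,a_{r-k-1}.
$$

Letting $r\to\infty$ and then $k\to\infty$ gives $\alpha_r\to0$. Theorem 3.3(b) now gives the stated equivalence.

Finally, suppose $d\lambda>1$. The smooth map $\Psi(h)=d\ln(Me^h)$ acts on $\mathbb R^X$ modulo constants. It fixes $0$, and its derivative there has spectral radius $d\lambda>1$. By the principle of linearized instability, there is $c>0$ such that every neighborhood of $0$ contains an $h$ with $\operatorname{osc}\Psi^k(h)\ge c$ for some $k$.

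Choose such an $h$ with $\operatorname{osc}h\le\varepsilon$, and let $f$ be the sum of $h(x_u)$ over generation $k$. The loss at the root is $\operatorname{osc}\Psi^k(h)\ge c$. ∎

## B Appendix to §4: General Tree Distributions

Notation in this appendix is independent of Appendix A. Fix a quantified Boolean formula $\psi$. "Polynomial" means polynomial in its length, and "bounded" means bounded by an absolute constant.

### B.1 A game with a unique winning strategy

We use the following arithmetization [19, 21]. There are polynomially bounded $R,D\ge1$ and polynomials $g_0,\ldots,g_R$ over any finite field, of degree at most $D$ in each variable, with these properties.

- The polynomial $g_0$ is the constant truth value of $\psi$.
- The polynomial $g_R$ can be evaluated in polynomial time.
- Each $i\ge1$ has a designated variable. The value $g_{i-1}(z)$ can be computed in polynomial time from $z$ and the two values of $g_i$ at $z$ with that variable set to $0$ and to $1$.

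Work in the smallest field of characteristic two with at least $D(R+1)$ elements. The protocol starts from the claim $g_0(0)=1$. In round $i$, the prover sends a univariate polynomial of degree at most $D$, alleged to be the restriction of $g_i$ to the designated variable through the current point. The verifier checks it against the current claim and chooses a random value for that variable. The polynomial's value there becomes the new claim. At the end, the verifier evaluates $g_R$.

Call a transcript of whole rounds *good* if all checks so far pass and its current claim is true. Given a transcript and the next message, the fraction of challenges leading to a good transcript is

$$
\begin{cases}1&\text{if the transcript is good and the message is the true restriction,}\\ \le1/(R+1)&\text{otherwise.}\end{cases} \tag{16}
$$

Indeed, the true restriction fails the check against a false claim. Any other polynomial agrees with the true restriction at no more than $D$ points.

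We rewrite the protocol as $T$ *steps*, with $T$ polynomial. Step $t$ consists of a prover symbol from a set $\Gamma_t$, followed by a coin symbol from a set $\Omega_t$. Write $y_t$ for this pair. Messages and challenges are sent one bit per step. In a challenge step, $\Gamma_t$ is a singleton and $\Omega_t=\{0,1\}$. In all other steps, $\Omega_t$ is a singleton.

After the last round, pad the transcript with dummy steps to a sufficiently large polynomial length $\ell$. The prover then writes, in rows of length $\ell$, the computation tableau of a fixed deterministic one-tape machine that performs all the verifier's checks on the transcript and $\psi$.

Put $H=T-\ell$. The Cook–Levin construction gives predicates $c_1,\ldots,c_H$, where $c_i$ reads only $y_{i-1},y_i,y_{i+1},y_{i+\ell}$ and $y_0$ is a dummy. A transcript has exactly one continuation satisfying all the predicates if it is good, and none otherwise. All alphabets are bounded.

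Let $\delta_t=1/R$ at the first challenge step of each round, and $\delta_t=0$ elsewhere. For a complete play $u$, let $V(u)=1$ if all predicates hold and $V(u)=0$ otherwise. For a play $u$ of $t-1$ steps, define

$$
V(u)=\sum_{s\in\Gamma_t}\Big((1+\delta_t)\operatorname*{avg}_{c\in\Omega_t}V(usc)-\delta_t\Big)_+ . \tag{17}
$$

**Lemma B.1.** *All values of $V$ lie in $[0,1]$, and $V(\varnothing)$ is the truth value of $\psi$.*

*Proof.* After the last round, $V$ counts satisfying continuations, of which there is at most one. Suppose inductively that $V$ indicates goodness at the end of a round.

After the first challenge step of that round, $V$ is the fraction of good completions of the challenge. Just before that step, it equals $((1+1/R)\phi-1/R)_+$, where $\phi$ is the fraction in (16). This is $1$ in the first case of (16) and $0$ in the second.

During the message, $V$ therefore counts completions of the message that fall in the first case. There is at most one. At the start of the round, there is one exactly when the transcript is good. ∎

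### B.2 Encoding the game in Hall's condition

A weight function on words of length $m$ has *bounded width* if it is computed by a deterministic automaton with boundedly many states, reading from left to right over a bounded alphabet. Transitions may depend on the position and carry nonnegative rational weights. The weight of a word is the product of the weights along its run.

For a set $A$ of words, let $N(A)$ be the set of words at Hamming distance one from some member of $A$.

**Lemma B.2.** *In polynomial time one can construct nonzero bounded-width weight functions $P,Q$ with disjoint supports, such that:*

- *if $\psi$ is false, then $P(A)\le Q(N(A))$ for every $A\subseteq\operatorname{supp}P$;*
- *if $\psi$ is true, then some $A\subseteq\operatorname{supp}P$ has $P(A)=Q(N(A))+1$ and $Q(N(A))\le6T$.*

*Proof.* A word has $2T$ cells holding a prefix of a play followed by blanks. It also has two unary counters, $1^i0^{H-i}$ and $1^j0^{H-1-j}$. Put $w_0=1$ and $w_t=w_{t-1}(1+\delta_t)/|\Omega_t|$. The nonzero weights are as follows.

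| Function | Symbols played | Counters | Weight |
|---|---|---|---|
| $P$ | $2t+1$, with $0\le t<T$ | $(0,0)$ | $w_t$ |
| $Q$ | $2t$, with $1\le t<T$ | $(0,0)$ | $w_t$ |
| $Q$ | $2T$ | $i\equiv j\pmod3$ | $w_T$ |
| $P$ | $2T$ | $i\ge1$, $i\equiv j+1\pmod3$, and $c_i(y_{i-1},y_i,y_{i+1},y_{j+1+\ell})$ holds | $w_T$ |

*Width.* Place cell $i$ of the first counter just after step $i$. Place cell $j$ of the second counter just after step $j+\ell$. The automaton checks the format, counts $i-j$ modulo three, and remembers the last few steps.

At the boundary of the first counter, it stores $y_{i-1},y_i,y_{i+1}$ and the truth table of $c_i$. At the boundary of the second, it stores $y_{j+1+\ell}$. It multiplies the weight by $w_t/w_{t-1}$ whenever coin cell $t$ is nonblank. This takes boundedly many states.

*Adjacency.* The $Q$-neighbors of an incomplete $P$-word are obtained by erasing its last symbol or appending one. The $Q$-neighbors of a complete $P$-word with counters $(i,j)$ have the same play, and counters $(i-1,j)$ or $(i,j+1)$. Call these its predecessor and successor.

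In particular, each complete play has a *main path*

$$
(0,0),\ (1,0),\ (1,1),\ (2,1),\ \ldots,\ (H,H-1).
$$

The word $(i,i-1)$ on this path has positive weight exactly when predicate $c_i$ holds.

*The false case.* It suffices to distribute the weight of each $P$-word among its neighbors without exceeding any $Q$-weight.

A complete $P$-word off the main path sends everything to its predecessor. These predecessors are distinct and lie off the main path.

On the main path of a play $u$, if all predicates hold, every $P$-word uses its predecessor. Otherwise, the $P$-words before the first failed predicate use their successors, and the later ones use their predecessors. No capacity is exceeded, and the word $(0,0)$ receives $V(u)w_T$.

Now work upward through the game. Suppose each play $u'$ of $t$ steps has received $V(u')w_t$ from below. A $P$-word $us$ of length $2t-1$ has weight $w_{t-1}$. Its children have total spare capacity

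$$
(1+\delta_t)\,w_{t-1}\big(1-\operatorname{avg}_cV(usc)\big).
$$

It fills this capacity as far as possible and sends the rest to $u$. By (17), $u$ receives $V(u)w_{t-1}$ in total. By Lemma B.1 this never exceeds $w_{t-1}$, and the empty play receives nothing.

*The true case.* Let $A$ consist of the incomplete $P$-words reached by the honest prover, together with all $H$ of the $P$-words on the main path of each honest complete play.

The sum of $w_t$ over the honest plays of $t$ steps is $Z_t=\prod_{k\le t}(1+\delta_k)\le e$. Hence

$$
P(A)=\sum_{t=0}^{T-1}Z_t+HZ_T,\qquad Q(N(A))=\sum_{t=1}^{T-1}Z_t+HZ_T\le6T .
$$

The difference is $Z_0=1$. ∎

### B.3 Proof of Theorem 4.1

For a function $p$ on words, write $P(p)=\sum_yP(y)p(y)$, and let $|P|$ be the total weight. Choose a polynomially bounded positive integer $W$ such that

$$
\kappa:=e^{\varepsilon W}\ge\max\{2|Q|,\ |P|/|Q|\}.
$$

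Put $\bar P=P/|P|$, $\bar Q=Q/|Q|$, $\xi=\kappa|Q|/|P|\ge1$ and $g=1/(12T+1)$.

**One sample.** Suppose $\psi$ is false and $\ln p$ is $\varepsilon W$-Lipschitz. Every neighbor of the set $\{p>t\}$ lies in $\{\kappa p>t\}$. Applying Lemma B.2 and integrating over $t>0$ gives $P(p)\le\kappa Q(p)$. That is,

$$
\bar P(p)\le\xi\,\bar Q(p). \tag{18}
$$

Suppose $\psi$ is true. Let $p_*(y)=\kappa^{-\operatorname{dist}(y,A)}$, where dist is Hamming distance and $A$ is given by Lemma B.2. Then $P(p_*)\ge Q(N(A))+1$ and $Q(p_*)\le\kappa^{-1}(Q(N(A))+1/2)$. Therefore

$$
\bar P(p_*)\ge(1+g)\,\xi\,\bar Q(p_*). \tag{19}
$$

**The prior.** Each of $\bar P,\bar Q$ is generated by a Markov chain on pairs (automaton state, symbol). To obtain the chain, multiply each transition weight by the total weight of its continuations, and normalize. This takes polynomial time.

Let $k$ be an even integer, chosen below. Form a path of $mk$ vertices, called the spine. Each spine record consists of a flag in $\{P,Q\}$, an automaton state and a symbol. The flag is copied along the spine, which generates $k$ independent words from the corresponding distribution. Attach to each spine vertex a path of $W$ further vertices that copy its symbol.

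Let $\mathbf P,\mathbf Q$ be the laws of all these records under the two flags, and put

$$
B=(e^{\varepsilon m}\xi)^k\ge1,\qquad \zeta=(1+g)^{-k/2},\qquad \eta=\zeta/B .
$$

Attach $a$ to the first spine vertex, and let $x_a$ be a uniform bit. If $x_a=0$, the flag is $Q$. If $x_a=1$, the flag is $P$ with probability $\eta/(1+\eta)$ and $Q$ otherwise.

This is a tree prior of maximum degree three on $n=1+mk(W+1)$ vertices. All records fit in one bounded alphabet, with unused values given probability zero.

**The false case.** Let $p$ be a function of the records other than $x_a$, with $\ln p$ $\varepsilon$-Lipschitz. For a $k$-tuple $y$ of words, let $\hat p(y)$ be the minimum of $p$ over all assignments to the spine, with the attached paths carrying $y$.

Then $\ln\hat p$ is $\varepsilon W$-Lipschitz, and $\hat p\le p\le e^{\varepsilon mk}\hat p$ on the supports of $\mathbf P$ and $\mathbf Q$. Applying (18) to one word at a time gives $\mathbf P(p)\le B\,\mathbf Q(p)$. So the ratio

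$$
\frac{\mathbb E[p\mid x_a=1]}{\mathbb E[p\mid x_a=0]}=\frac{1+\eta\,\mathbf P(p)/\mathbf Q(p)}{1+\eta} \tag{20}
$$

lies between $(1+\zeta)^{-1}$ and $1+\zeta$. Allowing $p$ to depend on $x_a$ costs a further factor of at most $e^\varepsilon$. Hence $\nu_a\le\varepsilon+\zeta$.

**The true case.** Let $f_1$ be the number of spine records with flag $P$. Let $f_2$ be the Hamming distance from the records on the attached paths to the nearest $W$-fold encoding of a member of $A^k$. These functions involve disjoint sets of records, so $\varepsilon(f_1-f_2)$ is $\varepsilon$-Lipschitz.

For $p=e^{\varepsilon(f_1-f_2)}$, inequality (19) gives $\mathbf P(p)\ge B(1+g)^k\,\mathbf Q(p)$. By (20), $\nu_a\ge\ln(1/(2\zeta))$.

Choose a polynomially bounded even $k$ with $k^\gamma\ge24mW/g$. Since $n\le3mWk$,

$$
\ln(1/\zeta)\ge gk/4\ge2n^{1-\gamma}.
$$

This gives both bounds in the theorem. All probabilities have polynomial bit length, so the problem is PSPACE-hard.

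**Membership in PSPACE.** Let $\mu^s$ be the prior conditioned on $x_a=s$. For two values $s,s'$, consider the following linear program, in which $x$ and $y$ range over the supports of $\mu^s$ and $\mu^{s'}$:

$$
\text{minimize }z\quad\text{subject to}\quad F\ge0,\quad \sum_yF(x,y)\ge\mu^s(x),\quad \sum_xe^{\varepsilon\operatorname{dist}(x,y)}F(x,y)\le z\,\mu^{s'}(y).
$$

Its dual maximizes $\mu^s(p)$ over $p,p'\ge0$ satisfying $\mu^{s'}(p')\le1$ and $p(x)\le e^{\varepsilon\operatorname{dist}(x,y)}p'(y)$.

The function $\tilde p(x)=\min_ye^{\varepsilon\operatorname{dist}(x,y)}p'(y)$ is either zero or has an $\varepsilon$-Lipschitz logarithm on $X^n$. It is at least $p$ on the first support and at most $p'$ on the second. So we may take $p=p'=\tilde p$. By (1), the largest optimum over $s,s'$ is $e^{\nu_a}$.

This is a mixed packing and covering program of exponential size, with coefficients computable in polynomial time. Young [24] shows that such programs can be approximated within any fixed factor greater than one in parallel time polylogarithmic in their size, using polynomially many processors. Such a computation can be simulated in space polylogarithmic in that size [4].

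Recomputing coefficients on demand, we obtain $\nu_a$ to any fixed additive accuracy in polynomial space. This distinguishes the two cases. ∎
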